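# Soft Splashes: Loopy Belief Propagation in Nearly Linear Work and Polylogarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel belief propagation (BP) is limited by $\tau_\epsilon$, the number of synchronous iterations needed to reach accuracy $\epsilon$. Gonzalez, Low and Guestrin showed that on a chain a good message schedule pays for $\tau_\epsilon$ only additively. We show that on a grid no schedule can do this, and that the cost can nevertheless be removed. For any pairwise Markov random field on which BP is a weighted max-norm contraction, we compute the BP fixed point in nearly linear work and polylogarithmic depth. The graph and the evidence are arbitrary, and the potentials need not be binary or attractive. The contraction gap, the accuracy and the dynamic range of the edge potentials enter only through their logarithms. Immediately beyond the contraction threshold the problem is P-hard.

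## 1 INTRODUCTION

More processors speed up inference only until its sequential part dominates. A theory of parallel inference must therefore say how much of the computation is inherently sequential.

For BP, [Gonzalez et al., 2009] measured the sequential part by $\tau_\epsilon$. On a chain with $n$ vertices and $p$ processors, synchronous BP takes time $\Theta(n\tau_\epsilon/p)$, while their ResidualSplash schedule takes $O(n/p+\tau_\epsilon)$. Their evidence for cyclic graphs was experimental. Later work by [Aksenov et al., 2020] analyzes relaxed schedules on trees. The exact parallel algorithm of [Pennock, 1998] is efficient only at small treewidth.

On general graphs the standard guarantee is the contraction condition of [Mooij and Kappen, 2007], which bounds the number of iterations in proportion to the inverse contraction gap $1/\gamma$. For ferromagnetic Ising models, [Koehler, 2019] obtains polynomial convergence rates without contraction. General max-norm contractions can now be solved in polynomial time (see [Fearnley, 2026]). None of these results gives nearly linear work or small depth when BP converges slowly.

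In this work we show that, throughout the contraction regime, the sequential cost of BP comes from message passing and is not needed to compute the fixed point. Our contributions are:

- An algorithm, SoftSplash, that computes the fixed point of any contracting model with $m$ edges and $q$ states per variable in time
$$\Big(\frac{q^4m}{p}+1\Big)\cdot\operatorname{polylog}\Big(\frac{qmR}{\gamma\epsilon}\Big),$$
where $R$ bounds the ratio of two entries of an edge potential (Theorem 5.5). This is the main result. For fixed $q$ it is optimal up to the polylogarithmic factor, for every $p$.
- A lower bound of $\Omega(n\tau_\epsilon/p)$ for every message schedule on a contracting grid model (Theorem 3.1).
- A proof that the problem is P-hard once the contraction condition fails by any fixed amount (Theorem 3.2).

The algorithm draws on several earlier ideas. Its outer loop resembles the proximal point method [Rockafellar, 1976]. Its inner loop converts analyticity into a short Taylor series, as in [Barvinok, 2016]. Homotopies for BP were studied by [Knoll et al., 2018], and parallel Newton methods for chains are surveyed by [X. Gonzalez, 2026]. The new ingredient is a choice of damping that balances real contraction against complex expansion, so that polylogarithmically many linear solves suffice.

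## 2 BELIEF PROPAGATION

Consider a pairwise Markov random field (MRF) on a simple graph with $n$ vertices, $m$ edges and no isolated vertices. The potentials $\psi_i$ and $\psi_{ij}$ are strictly positive, and each variable has at most $q$ states. For a directed edge $e=(i\to j)$, let $\bar e=(j\to i)$ and $\mathrm{In}(e)=\{(k\to i):k\ne j\}$.

We represent a message by its logarithm $x_e$, a vector modulo additive constants, with norm $\|v\|=\frac14(\max v-\min v)$. The BP update is
$$F_e(x)=T_e\Big(\sum_{f\in \mathrm{In}(e)}x_f\Big),\qquad T_e(h)(b)=\log\sum_a\psi_{ij}(a,b)\psi_i(a)e^{h(a)}.$$
The belief at $i$ is proportional to $\psi_i\exp(\sum_k x_{k\to i})$. We write $\tau_\epsilon$ for the number of synchronous iterations, started from uniform messages, needed to bring every normalized message within $L_1$ distance $\epsilon$ of the fixed point.

The strength of an edge is described by
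$$J_e=\frac14\max_{a,a',b,b'}\log\frac{\psi_{ij}(a,b)\psi_{ij}(a',b')}{\psi_{ij}(a,b')\psi_{ij}(a',b)},\qquad \theta_e=\tanh J_e,\qquad \eta_e=1-\theta_e^2 .$$
Edges with $J_e=0$ can be absorbed into the node potentials, so we assume $J_e>0$. We also use
$$g_e(r)=\operatorname{artanh}(\theta_e\tanh r),\qquad g_e'(r)=\frac{\theta_e}{1+\eta_e\sinh^2r}.$$
On $r\ge0$ this function is increasing, concave and at most $\min(\theta_er,J_e)$.

**Definition 2.1 (Contracting Model).** *Let $A_{ef}=\theta_e$ if $f\in\mathrm{In}(e)$, and $A_{ef}=0$ otherwise. For $0<\gamma\le1$, the MRF is **$\gamma$-contracting** if the spectral radius satisfies $\rho(A)\le1-\gamma$.*

This is the spectral condition of [Mooij and Kappen, 2007]. By [Birkhoff, 1957], the Lipschitz constant of $T_e$ is exactly $\theta_e$. For positive weights $w$, the Lipschitz constant of $F$ in the norm
$$\|x\|_w=\max_e\|x_e\|/w_e$$
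is therefore $\max_e(Aw)_e/w_e$. Thus $\rho(A)<1$ exactly when $F$ contracts one of these norms. In that case there is a unique fixed point $x^*$. Every forest and every graph with one cycle qualifies, whatever its potentials.

Throughout, $0<\epsilon<1$ and
$$\Lambda=\lceil2+2\max_eJ_e\rceil\le 3+\log R,\qquad \ell=\Lambda+\log\frac{qm}{\gamma\epsilon}.$$
Both $\eta_e$ and $1-\theta_e$ are at least $e^{-\Lambda}$.

We use a randomized shared-memory machine on which real arithmetic, comparisons, $\exp$ and $\log$ have unit cost. An algorithm with work $W$ and depth $D$ runs in time $O(W/p+D)$.

## 3 THE LIMITS OF PARALLEL BP

A **schedule** starts from uniform messages. In each round it replaces at most $p$ messages $x_e$ by $F_e(x)$, possibly with damping. It may choose these messages with full knowledge of the model. Synchronous BP, residual BP [Elidan et al., 2006] and ResidualSplash are all schedules. We first show that their additive running time on chains does not extend to grids.

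**Theorem 3.1 (Schedule Lower Bound).** *Let $0<\gamma\le1/10$ and $n=k^2$ with $k\ge5$. There is a binary $\gamma$-contracting MRF on the $k\times k$ torus, with $\Lambda=3$, and an $\epsilon=\Theta(\sqrt\gamma)$ with $\tau_\epsilon=\Theta(1/\gamma)$, such that every schedule needs $\Omega(n\tau_\epsilon/p)$ rounds to reach accuracy $\epsilon$.*

*Proof of Theorem 3.1.* Take spins $s=\pm1$, edge potentials $e^{Jss'}$ with $\theta=(1-\gamma)/3$, and node potentials $e^{hs}$ with $h=\sqrt\gamma-3g(\sqrt\gamma)>0$. Write a message as $e^{x_es}$ with $x_e$ a scalar. The update is $x_e\leftarrow g(h+\sum_fx_f)$, and at the fixed point every message equals $x^*=g(\sqrt\gamma)$.

Let $\epsilon=\tanh x^*-\tanh(x^*/2)$. This accuracy requires $x_e\ge x^*/2$ on all $4n$ directed edges. Synchronous BP reaches it within $\lceil1/\gamma\rceil$ iterations.

Put $c=g'(\sqrt\gamma)$, $\gamma'=1-3c\in(0,3\gamma]$ and $B=A/\theta$. Apply the schedule, one undamped update at a time, to the linear iteration $u_e\leftarrow\gamma'+c(Bu)_e$ started at $u=0$. The residual $d=(I-cB)(\mathbf 1-u)$ stays nonnegative, since an update sets one entry to zero and can only raise the others. Hence $u$ increases and stays below $\mathbf 1$. By concavity of $g$, we have $x_e\le x^*u_e$ throughout.

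Let $\mathcal R$ be the permutation $e\mapsto\bar e$, and let $Q=\mathcal RB^5$. Since $\mathcal RB\mathcal R=B^\top$, both $Q$ and $QB$ are symmetric. The matrix $Q$ is nonnegative with row sums $243$. Moreover $Q_{ee}\ge1$, because a walk can cross $e$, go around a square and return along $\bar e$.

The potential $\Phi=\frac12(\mathbf 1-u)^\top Qd$ is nonnegative, starts at $486\gamma'n$, and has gradient $-Qd$. Raising $u_e$ continuously by $d_e$ therefore lowers $\Phi$ by at least $d_e^2/2$. So the squared update sizes sum to at most $2916\gamma n$, while the sizes must sum to at least $2n$. By Cauchy–Schwarz there are at least $n/(729\gamma)$ updates. Applied to synchronous BP, this also gives $\tau_\epsilon=\Omega(1/\gamma)$. □

Beyond the contraction threshold there is an obstacle for all algorithms. The proof uses the majority restoration of [von Neumann, 1956].

**Theorem 3.2 (Hardness Beyond Contraction).** *For every fixed $\delta>0$, approximating the BP beliefs to within $1/10$ in total variation is P-hard on models with $\rho(A)\le1+\delta$. This holds even when $q$, $\Lambda$ and the degrees are bounded and synchronous BP reaches a unique fixed point in $O(n)$ iterations.*

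*Proof of Theorem 3.2.* Evaluating a NAND circuit of fan-out two is P-complete [Greenlaw et al., 1995]. Represent each circuit input by a binary variable whose node potential puts weight $0.99$ on the given value. Represent each gate by a variable whose state is two triples of bits, with uniform node potential. Its output bit is the NAND of the two majorities.

Replace each wire by three paths of $k\ge2$ edges with binary interior variables. The paths join the output bit of the source to the three bits of one triple. Each edge potential is $1-\frac1{100k}$ if its two bits agree and $\frac1{100k}$ otherwise. Degrees are at most $12$, and non-backtracking walks branch only every $k$ steps. Hence $\rho(A)\le11^{1/k}\le1+\delta$ for a suitable constant $k$.

After one iteration, the six forward messages into a gate depend on separate bits. By induction from the output, all backward messages then become uniform. The forward messages settle next, in topological order, whatever the initialization.

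Suppose the sources of a gate are wrong with probability at most $0.01$. Then each of its six bits is wrong with probability at most $0.02$, and BP treats these bits as independent. Its output is wrong with probability at most $6(0.02)^2<0.01$. The belief at the last gate thus reveals the value of the circuit. □

## 4 REAL AND COMPLEX CONTRACTION

Over a real distance $r$, an edge contracts by more than its Lipschitz constant suggests. In imaginary directions it may contract by less. For small $r$ both corrections have relative size of order $\eta r^2$, and the algorithm relies on this match. We drop the subscript $e$ in the next two lemmas.

Part (a) below is due to [Cohen and Fausti, 2023]. Part (b) is a relative of the complex cone contractions of [Rugh, 2010, Dubois, 2009]. One argument proves both.

**Lemma 4.1 (Edge Contraction).**

*(a) For real $h,h'$ we have $\|T(h)-T(h')\|\le g(\|h-h'\|)$.*

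*(b) The map $T$ is holomorphic on $\|\operatorname{Im}h\|<\pi/4$. If $\|\operatorname{Im}h\|\le r\le1/4$, then $\|\operatorname{Im}T(h)\|\le\theta r(1+2\eta r^2)$.*

*Proof of Lemma 4.1.* For (a), let $r=\|h-h'\|>0$, and shift $h-h'$ so that its extreme values are $\pm2r$. Write
$$e^{h(a)-h'(a)}=\alpha(a)e^{2r}+\beta(a)e^{-2r},\qquad \alpha,\beta\ge0,\quad \alpha+\beta=1.$$
Let $P_b=\sum_a\psi_{ij}(a,b)\psi_i(a)e^{h'(a)}\alpha(a)$, and define $Q_b$ in the same way from $\beta$. By the definition of $J$, we have $P_bQ_{b'}\le e^{4J}P_{b'}Q_b$. So the numbers $s_b=\frac12\log(P_b/Q_b)$ lie in an interval of length $2J$. Now
$$T(h)(b)-T(h')(b)=\log\cosh(s_b+2r)-\log\cosh s_b .$$
The derivative of the right side in $s_b$ is $2\sinh 2r/(\cosh(2s_b+2r)+\cosh2r)$. This is positive, symmetric and unimodal about $-r$. The largest increase over an interval of length $2J$ therefore occurs on $[-r-J,-r+J]$, where it equals
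$$2\log\frac{\cosh(r+J)}{\cosh(r-J)}=4g(r).$$

For (b), let $h'=\operatorname{Re}h$, and shift $\operatorname{Im}h$ so that its extreme values are $\pm2r$, where $0<r<\pi/4$. Then $e^{\mathrm i\operatorname{Im}h(a)}=\alpha(a)e^{2\mathrm ir}+\beta(a)e^{-2\mathrm ir}$ with $\alpha,\beta\ge0$. The sum defining $T$ has positive real part, so $T$ is holomorphic. With $s_b$ defined as before,
$$\operatorname{Im}T(h)(b)=\arctan(\tanh s_b\tan2r).$$
The derivative in $s_b$ is $\sin4r/(\cosh2s_b+\cos4r)$, which is positive, even and unimodal. Hence $\|\operatorname{Im}T(h)\|\le\frac12\arctan(\theta\tan2r)$. For $r\le1/4$, the derivative of this bound in $r$ is $\theta/(1-\eta\sin^22r)\le\theta(1+6\eta r^2)$. Integrating gives the claim. □

Define the **slack** of an edge at distance $r>0$ by $\nu(r)=1-g(r)/(\theta r)$. Let $\lambda=1+\frac1{2\Lambda}\le\frac54$.

**Lemma 4.2 (Slack).**

*(a) $\nu(r)\ge\eta r^2/(3+3r^2)$.*

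*(b) $\nu(r)\ge1/2$ for $r\ge\Lambda$.*

*(c) $\nu(\lambda r)\le5\nu(r)$ for $r\le\Lambda$.*

*Proof of Lemma 4.2.* The slack is the average over $s\in[0,r]$ of
$$\varphi(s)=\frac{\eta\sinh^2s}{1+\eta\sinh^2s}\ge\frac{\eta s^2}{1+r^2},$$
which gives (a). For (b), use $g\le J$ and $J/\tanh J\le1+J\le\Lambda/2$. For (c), use $\sinh\lambda s\le\lambda e^{(\lambda-1)s}\sinh s$. When $s\le\Lambda$, the square of this factor is less than $5$, so $\varphi(\lambda s)\le5\varphi(s)$. □

We also need weights of moderate size. For a general nonnegative matrix, a spectral gap does not provide them. Here they come from the symmetry $\theta_e=\theta_{\bar e}$.

**Lemma 4.3 (Bounded Weights).** *In a $\gamma$-contracting model, the entries of $(I-A)^{-1}$ sum to $e^{O(\ell)}$.*

*Proof of Lemma 4.3.* Let $\zeta=\frac12\min(\gamma,1-\max_e\theta_e)$ and $t\in[1,1+\zeta]$. Then $t\rho(A)$ and every $t\theta_e$ are at most $1-\zeta$.

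Give a non-backtracking walk the weight $\prod t\theta_f$, taken over its edges. Let $u_e$ be the total weight of the walks that end with $e$, and let $Y(t)=\sum_eu_e$. Then $u_e=t\theta_eU_e$, where $U_e=1+\sum_{f\in\mathrm{In}(e)}u_f$. Marking one edge of a walk and reversing the part after it gives
$$tY'(t)=\sum_fu_fU_{\bar f}.$$
Choose $e$ with $u_e$ largest. For $f\in\mathrm{In}(e)$,
$$U_{\bar f}\ge U_e-u_f\ge U_e-u_e\ge\zeta U_e.$$
Hence $tY'\ge\zeta U_e(U_e-1)$.

If $Y(1)\ge4m$, then $U_e\ge Y/(2m)\ge2$ throughout the interval, so $Y'\ge\zeta Y^2/(16m^2)$. Integrating $Y'/Y^2$ gives $Y(1)\le16m^2/\zeta^2$. This bound is trivial if $Y(1)<4m$. Finally, the entries of $(I-A)^{-1}$ sum to at most $2m+nY(1)$. □

## 5 THE SOFTSPLASH ALGORITHM

A Splash brings the messages inside a subtree to convergence while the others are held fixed. Our operation holds a *fraction* of every message fixed and brings the rest to convergence, on the whole graph at once.

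Fix weights with $Aw\le w$ and $1\le w_e\le e^{O(\ell)}$. By Lemma 4.3, twice an accurate approximation of $(I-A)^{-1}\mathbf 1$ will do. The map $F$ is nonexpansive in $\|\cdot\|_w$.

**Definition 5.1 (Soft Splash).** *At scale $\sigma>0$, put*
$$r_e=\sigma w_e/\theta_e,\qquad \mu_e=\min\{1,\,2\nu_e(r_e)\},\qquad M=\operatorname{diag}(\mu_e).$$
*The **soft splash** $S(z)$ of a message vector $z$ is the solution $y$ of*
$$y=(I-M)F(y)+Mz. \tag{5.1}$$

The right side is a contraction in $y$, so $S(z)$ exists and is unique. Considering the edge that attains the norm shows that $S$ is nonexpansive. Its inverse is explicit,
$$Z(y)=F(y)+M^{-1}(y-F(y)),$$
and has Lipschitz constant at most $2/\mu_{\min}$. Note also that $\sigma\sum_{f\in\mathrm{In}(e)}w_f\le r_e$.

The damping $\mu$ is small enough that one soft splash reduces the error bound by a constant factor, whatever $\gamma$ is.

**Lemma 5.2 (Splash Progress).** *If $\|x-x^*\|_w\le\frac32\sigma$, then $\|S(F(x))-x^*\|_w\le\sigma$.*

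*Proof of Lemma 5.2.* Let $z=F(x)$ and $\|y-x^*\|_w\le\sigma$. By Lemma 4.1(a) and concavity, component $e$ of the right side of Eq. (5.1) differs from $x_e^*$ by at most
$$(1-\mu_e)g_e(r_e)+\mu_eg_e(\tfrac32r_e)\le(1+\tfrac12\mu_e)g_e(r_e)\le\big(1-\nu_e(r_e)^2\big)\theta_er_e\le\sigma w_e.$$
The contraction maps this ball into itself, so its fixed point lies in the ball. □

The same damping is large enough to make $S$ analytic at a distance comparable to the error. Let $\kappa=1/(4\Lambda)$.

**Lemma 5.3 (Splash Analyticity).** *Let $z(t)$ be a polynomial with real coefficients such that $\|\operatorname{Im}z(t)\|_w\le\kappa\sigma/2$ for all complex $|t|<2$. Then $S(z(t))=\sum_ky_kt^k$ for real $|t|<2$, where*
$$\|y_k\|_w\le2\kappa\sigma\,2^{-k}\qquad(k\ge1).$$

*Proof of Lemma 5.3.* Iterate Eq. (5.1) from $y=0$ with $z=z(t)$, omitting $F_e$ when $\mu_e=1$. We claim that every iterate is holomorphic on $|t|<2$ and satisfies $\|\operatorname{Im}y\|_w\le\kappa\sigma$.

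The inductive step is immediate on edges with $\mu_e=1$. On any other edge, $r_e<\Lambda$ by Lemma 4.2(b). The argument of $T_e$ thus has imaginary part of norm at most $\kappa r_e\le1/4$. By Lemma 4.2(a),
$$2\eta_e\kappa^2r_e^2=\frac{\eta_er_e^2}{8\Lambda^2}\le\nu_e(r_e)=\frac{\mu_e}2 .$$
Lemma 4.1(b) now bounds the imaginary part of the new message by
$$\Big[(1-\mu_e)\Big(1+\frac{\mu_e}2\Big)+\frac{\mu_e}2\Big]\kappa\sigma w_e\le\kappa\sigma w_e ,$$
which proves the claim.

Each iterate $y(t)$ has real Taylor coefficients. For $k\ge1$ and $0<s<2$, its $k$th coefficient is therefore
$$\frac1{\pi s^k}\int_0^{2\pi}\operatorname{Im}y(se^{\mathrm i\phi})\sin k\phi\,d\phi.$$
Letting $s\to2$ bounds its norm by $2\kappa\sigma2^{-k}$. The iterates converge to $S(z(t))$ for real $t$. In particular their constant terms are bounded, so the iterates are locally bounded on the disc. By Vitali's theorem they converge there to a holomorphic function, which inherits the coefficient bounds. □

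We can therefore evaluate $S$ near a known value by a short Taylor series. Comparing coefficients in Eq. (5.1) gives
$$\big(I-(I-M)F'(y_0)\big)y_k=(I-M)\,[t^k]F\Big(\sum_{j<k}y_jt^j\Big)+Mz_k\qquad(k\ge1), \tag{5.2}$$
where $[t^k]$ extracts a coefficient and $z_k=[t^k]z(t)$. The matrix on the left is invertible because $\|(I-M)F'\|_w\le1-\mu_{\min}$.

**Algorithm 1: TaylorStep$(y,z)$**

1. Set $y_0\leftarrow y$, $z_1\leftarrow z-Z(y)$, and $z_k\leftarrow0$ for $k\ge2$.
2. For $k=1,\dots,K=\lceil\log_2(128/\mu_{\min})\rceil$, solve Eq. (5.2) approximately for $y_k$.
3. Return $y_0+y_1+\dots+y_K$.

**Algorithm 2: SoftSplash**

1. Compute $w$. Set $x\leftarrow F(0)$ and $\sigma\leftarrow\Lambda$.
2. While $\sigma>\epsilon/(6n\max_ew_e)$:
   - Form $M$ at scale $\sigma$. Set $z^{\rm old}\leftarrow Z(x)$ and $z^{\rm new}\leftarrow F(x)$.
   - For $s=1,\dots,1280\Lambda$, set $x\leftarrow\text{TaylorStep}\big(x,\ z^{\rm old}+\frac{s}{1280\Lambda}(z^{\rm new}-z^{\rm old})\big)$.
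   - Set $\sigma\leftarrow\sigma/\lambda$.
3. Return $x$.

Every vector $y$ is exactly the soft splash of $Z(y)$, so errors do not accumulate from one Taylor step to the next. Put $\delta=\kappa\sigma/16=\sigma/(64\Lambda)$ and $\delta'=\delta\mu_{\min}/4$.

**Lemma 5.4 (Taylor Step).** *Suppose that $\|z-Z(y)\|_w\le2\delta$, and that the $k$th linear solve leaves a residual $M\xi_k$ with $\|\xi_k\|_w\le4^{-k}\delta'$. Then the output $y'$ of TaylorStep satisfies $\|Z(y')-z\|_w\le\delta$.*

*Proof of Lemma 5.4.* The computed vectors $y_0,\dots,y_K$ are the exact Taylor coefficients of $S(\tilde z(t))$ for
$$\tilde z(t)=Z(y)+t\,(z-Z(y))+\sum_{k=1}^K\xi_kt^k.$$
For $|t|<2$ we have $\|\operatorname{Im}\tilde z(t)\|_w\le4\delta+\delta'\le\kappa\sigma/2$. Lemma 5.3 gives
$$\|y'-S(\tilde z(1))\|_w\le2\kappa\sigma2^{-K}\le\delta'.$$
Also $\|\tilde z(1)-z\|_w\le\delta'$, so $\|y'-S(z)\|_w\le2\delta'$. Applying $Z$ proves the claim. □

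**Theorem 5.5 (SoftSplash Running Time).** *Given $\gamma$ and a $\gamma$-contracting MRF, SoftSplash returns, with high probability, messages whose normalized entries and beliefs are within a factor $e^{\pm\epsilon}$ of those at the BP fixed point. It solves $O(\Lambda^2\ell^2)$ linear systems. Including these solves, it has work $q^4m\,\ell^{O(1)}$ and depth $\ell^{O(1)}$.*

*Proof of Theorem 5.5.*

**Accuracy.** We show that whenever the loop condition is tested,
$$\|x-x^*\|_w\le\tfrac32\sigma,\qquad \|x_e-F_e(x)\|\le20\,\sigma\mu_ew_e\quad\text{for all }e. \tag{5.3}$$
Initially every $\mu_e=1$, and any two values of $F_e$ differ by at most $J_e\le\Lambda$. So Eq. (5.3) holds at the start.

Suppose it holds at scale $\sigma$. Then $\|z^{\rm new}-z^{\rm old}\|_w\le20\sigma$, so consecutive targets are at most $\delta$ apart. By Lemma 5.4 and induction, the inner loop ends at a vector $x'$ with $\|Z(x')-F(x)\|_w\le\delta$. Lemma 5.2 gives
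$$\|x'-x^*\|_w\le\sigma+\delta\le\tfrac32\,\sigma/\lambda.$$
Furthermore $x'-F(x')=M(Z(x')-F(x'))$, and
$$\|Z(x')-F(x')\|_w\le\delta+\|x-x'\|_w\le3\sigma.$$
By Lemma 4.2(b,c), passing to scale $\sigma/\lambda$ reduces each $\mu_e$ by a factor of at most $5$. Since $3\cdot5\cdot\lambda\le20$, Eq. (5.3) is preserved.

On exit, $\|x_e-x_e^*\|\le\epsilon/(4n)$ for every $e$. The error in each log-message and each log-belief then has range at most $\epsilon$, which gives the stated accuracy.

**Number of solves.** There are $O(\Lambda\ell)$ scales, each with $O(\Lambda)$ Taylor steps. Since $r_e\ge\sigma\ge e^{-O(\ell)}$, Lemma 4.2(a) gives $\mu_{\min}\ge e^{-O(\ell)}$. Hence $K=O(\ell)$.

Absolute error $e^{-O(\ell)}$ in each solve meets the requirement of Lemma 5.4. The right sides have $w$-norm $O(1)$, by Lemma 5.3 applied with the residuals incurred so far. They are computed by arithmetic on power series of length $K$, with work $q^2m\,\ell^{O(1)}$ and depth $\ell^{O(1)}$.

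**Cost of a solve.** We convert Eq. (5.2) into a nonnegative system. The derivative of $T_e$ is a stochastic matrix $\Pi_e$. Applying the Lipschitz bound to indicator vectors shows that any two rows $b,b'$ are within total variation distance $\theta_e$. Coupling the positive and negative parts of their difference gives
$$(\Pi_eu)(b)-(\Pi_eu)(b')=\sum_{a,a'}\pi_{ebb'}(a,a')\,\big(u(a)-u(a')\big),$$
where $\pi_{ebb'}\ge0$ has total mass at most $\theta_e$.

Let $v$ be the solution of Eq. (5.2), and set $V(e,b,b')=(v_e(b)-v_e(b'))/w_e$. Then $V=PV+c$, where $c$ consists of the scaled differences of the right side and
$$P_{(e,b,b'),(f,a,a')}=(1-\mu_e)\,\pi_{ebb'}(a,a')\,w_f/w_e\qquad(f\in\mathrm{In}(e)).$$
The matrix $P$ is nonnegative with row sums at most $1-\mu_{\min}$. So $V$ is the unique solution, and the entries of $(I-P)^{-1}$ sum to $e^{O(\ell)}$. We recover $v$ from $V$ by fixing $b'$.

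To handle high degrees, arrange the edges entering each vertex as the leaves of a balanced binary tree. Each $\mathrm{In}(e)$ is a disjoint union of $O(\log n)$ subtrees. Thus $P=P_1P_2$, where $P_2$ forms $w$-weighted averages over subtrees. Both factors have $O(q^4m\log n)$ nonzero entries, all in $[0,1]$. We solve the equivalent system with matrix $\left(\begin{smallmatrix}0&P_1\\P_2&0\end{smallmatrix}\right)$, which increases the bound on the inverse by only a polynomial factor.

The same factorization, with sums in place of averages, applies to $A$. Together with Lemma 4.3, it covers the computation of $w$. Theorem 6.1 below solves each of these systems with work $q^4m\,\ell^{O(1)}$ and depth $\ell^{O(1)}$. □

On the model of Theorem 3.1 with $\gamma=1/n$, every schedule needs $\Omega(n^2)$ updates, while SoftSplash needs $n\log^{O(1)}n$ work. This is consistent with the lower bounds for schedules, because a linear solve is not a sequence of message updates.

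The usual residual test can also be met at the threshold itself.

**Corollary 5.6 (Critical Models).** *If $\rho(A)\le1$, messages with $\max_e\|F_e(x)-x_e\|\le\epsilon$ can be computed within the same bounds, with $\ell=\Lambda+\log(qm/\epsilon)$.*

*Proof.* Move unary factors into the node potentials so that $|\log\psi_{ij}|\le4J_e$. This shifts messages without changing residuals. Replace $\psi_{ij}$ by $\psi_{ij}^{1-\beta}$, where $\beta=\epsilon/(2\Lambda)$. Each $F_e$ changes by at most $2\beta J_e\le\epsilon/2$, and each $\theta_e$ is multiplied by at most $1-\beta e^{-\Lambda}$. Apply Theorem 5.5 to the new model. Its exit bound gives residual at most $\epsilon/4$ there. □

## 6 SOLVING THE LINEAR SYSTEMS

Parallel solvers are available for symmetric systems [Peng and Spielman, 2014, Liu et al., 2026], but our systems are directed. We give a parallel implementation of the block elimination solver of [Peng and Song, 2022]. The sampling comes from [Cohen et al., 2017], the error analysis follows ideas of [Cohen et al., 2018], and the scaling comes from [Ahmadinejad et al., 2019]. We include a proof because we need the depth bound. Notation in this section is local.

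**Theorem 6.1 (Parallel Nonnegative Solver).** *Let $P\ge0$ be an $N\times N$ matrix with $s$ nonzero entries and $\rho(P)<1$. Suppose the entries of $(I-P)^{-1}$ sum to at most a given $\Gamma$. For $0<\xi<1$, let $L=\log(3\Gamma/\xi)$. With high probability, $(I-P)^{-1}b$ can be computed to entrywise error $\xi\|b\|_\infty$ with work $(s+N)L^{O(1)}$ and depth $L^{O(1)}$.*

If $L\ge N$, dense repeated squaring proves this. So assume $L<N$. A union bound then covers all the random steps below, with small instances padded to size $N$.

### 6.1 APPROXIMATION

Call $H$ **dominant** if its off-diagonal entries are nonpositive and all its row and column sums, or **line sums**, are positive. Write $H=D-W$ with $D$ diagonal and $W\ge0$. Then
$$|x|_H^2:=x^\top Hx=\tfrac12\sum_{u,v}W_{uv}(x_u-x_v)^2+\tfrac12\sum_u(H\mathbf 1+H^\top\mathbf 1)_ux_u^2. \tag{6.1}$$
The Schur complement $\mathrm{Sc}(H,C)$ onto an index set $C$ is dominant. Its line sums are no smaller, and its diagonal entries no larger, than the corresponding ones of $H$.

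Call $H'$ an **$\alpha$-approximation** of $H$ if $|x^\top(H'-H)y|\le\alpha|x|_H|y|_H$ for all $x,y$. If $k\alpha\le1/2$, then $k$ successive $\alpha$-approximations give a $2k\alpha$-approximation.

**Lemma 6.2 (Schur Complements).** *Let $H$ and $H'$ be dominant.*

*(a) If $H'$ is an $\alpha$-approximation of $H$ with $\alpha\le1/4$, then $\mathrm{Sc}(H',C)$ is a $2\alpha$-approximation of $\mathrm{Sc}(H,C)$.*

*(b) Let $C_0\supseteq C_1\supseteq\cdots$ be index sets, and put $|x|_i=|x_{C_i}|_{\mathrm{Sc}(H,C_i)}$. If $b$ is supported on $C_i$ and $|z^\top b|\le|z|_i$ for all $z$, then $|H^{-1}b|_j\le1$ for every $j$.*

*Proof of Lemma 6.2.* (a) Write $\Sigma$ and $\Sigma'$ for the two complements. Extend vectors $x,y$ on $C$ to $\hat x,\hat y$ so that $H^\top\hat x$ and $H'\hat y$ vanish off $C$. Then $|\hat x|_H=|x|_\Sigma$ and $|\hat y|_{H'}=|y|_{\Sigma'}$. With $\beta=\alpha/\sqrt{1-\alpha}$,
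$$|x^\top(\Sigma'-\Sigma)y|=|\hat x^\top(H'-H)\hat y|\le\beta\,|x|_\Sigma|y|_{\Sigma'}.$$
Taking $x=y$ gives $|y|_{\Sigma'}\le(1+\beta)|y|_\Sigma$. Finally, $\beta(1+\beta)\le2\alpha$.

(b) Let $x=H^{-1}b$. For $j\le i$ we have $|x|_j^2=x^\top b=|x|_i^2$ and $x^\top b\le|x|_i$, so $|x|_j\le1$. For $j>i$, choose $b'$ supported on $C_j$, of dual norm one, with $b'^\top x=|x|_j$. The first case applied to $H^\top$ gives $|H^{-\top}b'|_i\le1$. Hence $|x|_j=(H^{-\top}b')^\top b\le1$. □

The next lemma uses Theorem 1.1 of [Chen et al., 2024]. Given an unweighted graph with $s$ edges and $\phi\in(0,1)$, their algorithm finds, with high probability, a vertex partition whose parts induce subgraphs of conductance at least $\phi$. It cuts $\tilde O(\phi s)$ edges and has work $\tilde O(s/\phi^2)$ and depth $\tilde O(\phi^{-4})$.

**Lemma 6.3 (Sparsification).** *Let $H=D-W$ be dominant of dimension at most $N$, with entries of size at most $e^{O(L)}$ and line sums at least $e^{-O(L)}$. Suppose $W$ is a sum of nonnegative sparse and rank-one matrices of total description size $s$. Fix a partition $(X,C)$ of the indices and $\alpha=L^{-O(1)}$. With work $(s+N)L^{O(1)}$ and depth $L^{O(1)}$, we can find $W'\ge0$ with $NL^{O(1)}$ nonzero entries such that $D-W'$ is an $\alpha$-approximation of $H$. No line sum of any of the four blocks of $W$ increases.*

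*Proof of Lemma 6.3.* Consider a nonnegative piece $Y$ of one block. Let it have row sums $r_u$, column sums $c_v$, and $k$ nonzero rows and columns in total. Average $O(kL/\beta^2)$ independent samples, each with the single entry $Y_{uv}/p_{uv}$ at a position chosen with probability
$$p_{uv}=\frac{Y_{uv}}k\Big(\frac1{r_u}+\frac1{c_v}\Big).$$
Scale rows by $r_u^{-1/2}$ and columns by $c_v^{-1/2}$. A scaled sample and both its second-moment matrices have norm at most $k$. By the matrix Bernstein inequality [Tropp, 2012], the scaled error has norm at most $\beta$. By Chernoff bounds, all line sums are correct to within a factor $1\pm\beta$.

Divide the average by $1+\beta$. Restore the line sums exactly by adding a nonnegative matrix with at most $k$ entries, found by merging the prefix sums of the row and column deficits. Its scaled norm is at most $2\beta$. The result $Y'$ has the same line sums as $Y$, so for all constants $a,a'$,
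$$|x^\top(Y'-Y)y|\le O(\beta)\Big(\sum_ur_u(x_u-a)^2\Big)^{1/2}\Big(\sum_vc_v(y_v-a')^2\Big)^{1/2}.$$

Say that $Y$ has gap $\omega$ if, for all $x$, both $\min_a\sum r_u(x_u-a)^2$ and $\min_a\sum c_v(x_v-a)^2$ are at most $\omega^{-1}\sum Y_{uv}(x_u-x_v)^2$. By Cauchy–Schwarz and Eq. (6.1), sampling pieces of gap $\omega$ whose sum is at most $W$ gives an $O(\beta/\omega)$-approximation.

Rank-one pieces have gap $1$, and we sample them first. Next, discard binary digits below $e^{-O(L)}$, which is a negligible change. This leaves $O(L)$ unweighted bipartite graphs in each block.

Decompose each graph with $\phi=L^{-O(1)}$ small enough that at most half its edges are cut, and repeat on the cut edges. Every index then lies in $O(L^2)$ pieces. By Cheeger's inequality each piece has gap $\phi^2/2$. Sampling these pieces with $\beta$ a small multiple of $\alpha\phi^2$ finishes the proof. □

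### 6.2 ELIMINATION

*Proof of Theorem 6.1.* We first solve systems in a dominant matrix $H$ with line sums at least $1$ and entries of size $e^{O(L)}$.

**One level.** Write $H=D-W$, with $W$ zero on the diagonal. Mark each index with probability $1/4$. Let $X$ consist of the marked $u$ for which $\sum_{v\text{ marked}}W_{uv}\le D_{uu}/2$. By Markov's inequality, each index lies in $X$ with probability at least $1/8$. So $O(L)$ trials give a set $X$ containing a $1/16$ fraction of the indices, with $\|D_X^{-1}W_{XX}\|_\infty\le1/2$.

Let $C$ be the complement of $X$, and make the simultaneous replacement
$$D_X\leftarrow\tfrac12D_X,\qquad W\leftarrow\begin{pmatrix}0&\frac12W_{XC}\\ \frac12W_{CX}&W_{CC}\end{pmatrix}+\tfrac12W_{\cdot X}D_X^{-1}W_{X\cdot}.$$
This amounts to splitting $X$ into two half-weight copies, letting its internal edges cross between the copies, and eliminating one copy. It therefore preserves dominance and the Schur complement onto $C$. It squares $D_X^{-1}W_{XX}$. Line sums at worst halve on $X$ and do not decrease on $C$. The added term is a sum of rank-one matrices, so we can sparsify by Lemma 6.3.

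After $k$ such rounds, $\|D_X^{-1}W_{XX}\|_\infty\le2^{-2^k}$ and all line sums are at least $2^{-k}$. For $k=O(\log L)$, deleting $W_{XX}$ is thus a negligible change. Delete it, eliminate the now diagonal block $X$, and sparsify once more. By Lemma 6.2(a), for any chosen $\alpha=L^{-O(1)}$ we obtain a sparse $\alpha$-approximation of $\mathrm{Sc}(H,C)$ with line sums at least $1$.

**All levels.** Repeating gives matrices $H_0=H,H_1,\dots$ on nested sets $C_i$, with $O(L)$ levels in all. Let $E_i=H_i-\mathrm{Sc}(H_{i-1},C_i)$, padded with zeros. By Lemma 6.2(a), $\mathrm{Sc}(H_{i-1},C_i)$ is an $O(L\alpha)$-approximation of $\mathrm{Sc}(H,C_i)$. For $\alpha$ a small multiple of $1/L$, it follows that
$$|z^\top E_iy|\le2\alpha|z|_i|y|_i.$$
By Lemma 6.2(b), $H^{-1}\sum_iE_i$ then has operator norm at most $1/4$ in the norm $\max_j|\cdot|_j$. This norm is within a factor $e^{O(L)}$ of the Euclidean norm.

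Put $\tilde H=H+\sum_iE_i$. The iteration $x\leftarrow x+\tilde H^{-1}(b-Hx)$ divides the error by at least $3$. The eliminated rows and columns of the $H_i$ give an exact block LU factorization of $\tilde H$, and each pivot block can be inverted by a Neumann series of ratio $1/2$. There are $O(L)$ factors, each of norm $e^{O(L)}$, so $O(L^2)$ terms make the truncation negligible.

Hence systems in $H$ and $H^\top$ can be solved to relative accuracy $e^{-O(L^2)}$ within the stated bounds.

**Scaling.** Let $G_a=(1+a)I-P$. The matrix $G_\Gamma$ is dominant with line sums at least $1$. Given solvers for $G_a$ and its transpose, use the expansion
$$G_{a/2}^{-1}=\sum_{j\ge0}(a/2)^jG_a^{-j-1}.$$
Iterating $G_0^{-1}=G_a^{-1}+aG_a^{-1}G_0^{-1}$ shows that the $j$th term is entrywise at most $2^{-j}G_0^{-1}$. So $O(L)$ solves of the above accuracy give vectors $u,v$ with entries in $[1/(2+2\Gamma),\,2\Gamma]$ such that
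$$G_{a/2}u\ge\tfrac12\mathbf 1,\qquad G_{a/2}^\top v\ge\tfrac12\mathbf 1.$$
The matrix $4(1+\Gamma)\operatorname{diag}(v)G_{a/2}\operatorname{diag}(u)$ is dominant with line sums at least $1$. We can therefore build a new solver for $G_{a/2}$ directly. After $O(L)$ halvings,
$$\|G_0^{-1}-G_a^{-1}\|_\infty\le a\Gamma^2\le\xi/2,$$
and one more solve finishes the proof. □

## 7 CONCLUSION

We asked how much of loopy BP is inherently sequential. On a grid, every message schedule can be forced to pay the product $n\tau_\epsilon$. Yet whenever BP is a weighted max-norm contraction, SoftSplash computes the same fixed point in nearly linear work and polylogarithmic depth, on any graph. Just beyond that condition the problem is P-hard.

These results concern the BP fixed point, and do not change how well it approximates the true marginals. They assume positive potentials and count real arithmetic operations. We have not optimized the logarithmic factors or implemented the algorithm.
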